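\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algpseudocode}
\newtheorem{algorithm}{Algorithm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Sharp lower bounds for the minimal eigenvalues of GCD tensors and matrices on arbitrary sets of integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the minimal eigenvalue of a GCD tensor of given dimension can be. For fixed even order $d\geq4$, the minimal H- and Z-eigenvalues of the GCD tensor on any set of $n$ positive integers are at least a constant multiple of $n^{2-d}$, and the Smith tensor on $\{1,\ldots,n\}$ attains this order of magnitude. For $n\times n$ GCD matrices, the infimum of the smallest eigenvalue is $1/(K\ln n+\mathcal{O}(1))$, where $K$ is an explicit Euler product. The general lower bound of Hong and Loewy is exponentially small in $n$. Both results come from one comparison between an arbitrary set and $\{1,\ldots,n\}$, which holds for every fixed even order and every fixed positive power of the GCD, and whose error term has the best possible order. We also give asymptotic formulae for the minimal eigenvalues of even order Smith tensors, and a globally convergent iteration that encloses the minimal eigenvalues when the order is even and the set is factor closed.
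\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{MINIMAL EIGENVALUES OF GCD TENSORS}{MINIMAL EIGENVALUES OF GCD TENSORS}

\section{Introduction}
The problem treated here comes from multilinear algebra and lattice theory, and its solution comes from multiplicative number theory.

A real symmetric tensor of even order is positive definite exactly when its minimal H-eigenvalue, or equivalently its minimal Z-eigenvalue, is positive~\cite{Qi}. The size of this eigenvalue measures how far the tensor is from losing definiteness. Tensor eigenvalue problems are NP-hard in general~\cite{HiLi}, so structured families whose extremal eigenvalues are understood are useful both as theoretical examples and as test problems.

GCD tensors form such a family. The order $d$ GCD tensor on a finite set $S$ of positive integers has the entries $\gcd(s_1,\ldots,s_d)$, where $s_1,\ldots,s_d\in S$. For $S=I_n=\{1,\ldots,n\}$ it is called the Smith tensor. Hakula, Ilmonen, and Kaarnioja~\cite{HIK} computed the extremal eigenvalues of Smith tensors in the tensor-train format. They could compare the dominant eigenvalues with a theoretical bound. For the minimal eigenvalues the only available theory was positivity, and the computations needed many random initial guesses to avoid other local minima. Even for GCD matrices, the standard lower bound on an arbitrary set, due to Hong and Loewy~\cite{HL}, decays exponentially with the dimension.

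In this work, we find the true order of magnitude. Fix an even order $d\geq2$ and a power $\alpha>0$, and let $\lmin(S)$ be the minimal H- or Z-eigenvalue of the tensor with entries $\gcd(s_1,\ldots,s_d)^\alpha$. Our main result is that \emph{every} set $S$ of $n$ positive integers satisfies
\[
\lmin(S)^{-1/(d-1)}\leq\lmin(I_n)^{-1/(d-1)}+Cn^{1-\alpha/(d-1)},
\]
where $C$ depends only on $d$ and $\alpha$. Nothing is assumed about the size of the elements or about closure under taking divisors. The order of the last term cannot be lowered. We also evaluate $\lmin(I_n)$ asymptotically, and obtain for $n\geq2$
\[
\inf_{\#S=n}\lmin(S)\asymp
\begin{cases}
n^{\alpha+1-d}&\text{if }\alpha<d-1,\\
(\ln n)^{1-d}&\text{if }\alpha=d-1,\\
1&\text{if }\alpha>d-1.
\end{cases}
\]
The infimum is asymptotic to $\lmin(I_n)$ if and only if $\alpha\geq d-1$. Ordinary GCD matrices lie exactly at this threshold, and for them the infimum equals $1/(K\ln n+\mathcal{O}(1))$ with an explicit constant $K$.

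\subsection{Outline of the paper}
Section~\ref{notations} fixes the notation and gives a dual form of the eigenvalue problem. Section~\ref{algorithms} turns the dual form into an algorithm for factor closed sets. Section~\ref{main} reviews earlier work and states the main theorems, which are proved in Subsections~\ref{sparse} and~\ref{smith}. Subsection~\ref{others} treats other eigenvalues. In Section~\ref{numex}, we return to the experiments of~\cite{HIK}. The last section lists some open questions.

\section{Notations and preliminaries}\label{notations}
Throughout, an integer $d\geq2$ and a real number $\alpha>0$ are fixed, and
\[
q=\frac{d}{d-1}\in(1,2],\qquad\delta=\frac{\alpha}{d-1}.
\]
The constants implied by $\mathcal{O}$, $\ll$, $\gg$, and $\asymp$ depend only on $d$, $\alpha$, and any parameter shown as a subscript.

\subsection{Symmetric tensors and minimal eigenvalues}
Let $A$ be a real symmetric tensor of order $d$. We write $Ax^d$ and $Ax^{d-1}$ for the scalar and the vector obtained by contracting $d$ and $d-1$ modes of $A$ against $x$, and $x^{[\beta]}$ for an elementwise power. Following Lim~\cite{Lim} and Qi~\cite{Qi}, we call $\lambda\in\mathbb{C}$ an \emph{eigenvalue} if $Ax^{d-1}=\lambda x^{[d-1]}$ for some complex $x\neq0$, and an \emph{H-eigenvalue} if $x$ can be taken real. We call $\lambda$ a \emph{Z-eigenvalue} if $Ax^{d-1}=\lambda x$ for some real $x$ with $\|x\|_2=1$.

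The two types are treated together. Set $m=d$ for H-eigenvalues and $m=2$ for Z-eigenvalues, and let $r=m/(m-1)$, so that $q\leq r\leq2$. For even $d$, the minimal eigenvalue of the chosen type is~\cite{Qi}
\begin{equation}\label{rayleigh}
\lmin=\min_{x\neq0\text{ real}}\frac{Ax^d}{\|x\|_m^d}.
\end{equation}

\subsection{Arithmetic functions}
Vectors indexed by subsets of $\mathbb{Z}_+$ are extended by zero and regarded as arithmetic functions. The Dirichlet convolution is denoted by $*$, the constant function by $\one$, the indicator of $T$ by $\one_T$, and the M\"obius function by $\mu$. The $j$-fold convolution of $\one$ is $\tau_j$, so $\tau=\tau_2$ counts divisors, and $\sigma_{-\theta}(k)=\sum_{j|k}j^{-\theta}$. The letter $p$ always denotes a prime. The Liouville function $\ell$ is the completely multiplicative function with $\ell(p)=-1$.

Let $J(k)=k^\alpha\prod_{p|k}(1-p^{-\alpha})$ be Jordan's totient, which satisfies $(\one*J)(k)=k^\alpha$. We use the weights
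\[
w(k)=J(k)^{-1/(d-1)}=k^{-\delta}h(k),\qquad h(k)=\prod_{p|k}(1-p^{-\alpha})^{-1/(d-1)}\geq1.
\]
For $B,X\geq1$, put $\|g\|_{B,X}=(X^{-1}\sum_{k\leq X}|g(k)|^B)^{1/B}$. This is nondecreasing in $B$.

\subsection{Power GCD tensors and duality}
For a finite set $S\subset\mathbb{Z}_+$, let $A=A_S$ be the tensor with entries $\gcd(s_1,\ldots,s_d)^\alpha$, $s_1,\ldots,s_d\in S$. For $x\in\mathbb{C}^S$, set
\[
y_k=y_k(x)=\sum_{s\in S,\ k|s}x_s,\qquad k\in\mathbb{Z}_+.
\]
The identity for $\one*J$ gives the known decomposition (cf.~\cite{CP,Ilm})
\begin{equation}\label{decomp}
Ax^d=\sum_kJ(k)y_k^d,\qquad(Ax^{d-1})_s=\sum_{k|s}J(k)y_k^{d-1}.
\end{equation}
The map $x\mapsto(y_s)_{s\in S}$ is unitriangular. Hence $\|x\|_A=(\sum_kJ(k)|y_k|^d)^{1/d}$ is a norm, and $A$ is positive definite for even $d$. In that case we write
\[
\Lambda(S)=\lmin(S)^{-1/(d-1)}=\max_{x\in\mathbb{R}^S\setminus\{0\}}\big(\|x\|_m/\|x\|_A\big)^q.
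\]
The set $S$ is \emph{factor closed} if it contains all divisors of its elements, and \emph{gcd closed} if it contains the GCD of any two of them. For a nonnegative arithmetic function $v$, define
\[
G_v=h\cdot(\mu^2*v)^q,\qquad N_S(v)=\sum_{k\in S}k^{-\delta}G_v(k).
\]

\begin{lemma}\label{duality}
{\rm(i)} If $\xi$ is finitely supported and $\one*\xi=v$ on $S$, then
\[
\Big|\sum_{s\in S}v_sx_s\Big|\leq\Big(\sum_kw(k)|\xi(k)|^q\Big)^{1/q}\|x\|_A\quad\text{for all }x\in\mathbb{C}^S.
\]
{\rm(ii)} If $d$ is even and $S$ is factor closed, then
\[
\Lambda(S)=\max\{N_S(v)\mid v\geq0,\ \|v\|_r\leq1\}.
\]
\end{lemma}
\begin{proof}
We have $\sum_sv_sx_s=\sum_k\xi(k)y_k$, so (i) is H\"older's inequality.

If $S$ is factor closed, we may take $\xi=(\mu*v)\one_S$. The vector $y$ then ranges over all vectors supported on $S$, so for real $v$ equality in (i) is attained by some real $x\neq0$. Since $\|\cdot\|_r$ is dual to $\|\cdot\|_m$, the number $\Lambda(S)$ is the maximum of $\sum_{k\in S}w(k)|(\mu*v)(k)|^q$ over real $v$ with $\|v\|_r\leq1$. Now $|\mu*v|\leq\mu^2*|v|$, while $\mu=\ell\mu^2$ gives $\mu*(\ell|v|)=\ell\cdot(\mu^2*|v|)$. This proves (ii).
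\end{proof}

For every order $d\geq2$, even or odd, we set
\[
\Lambda_n=\max\{N_{I_n}(v)\mid v\geq0,\ \|v\|_r\leq1\}.
\]
Thus $\Lambda_n=\Lambda(I_n)$ when $d$ is even.

\section{An algorithm for minimal eigenvalues on factor closed sets}\label{algorithms}
Let $d$ be even and let $S$ be factor closed with $n$ elements. Lemma~\ref{duality} replaces the minimization~\eqref{rayleigh} by the computation of the $\ell^r\to\ell^q$ norm of a nonnegative matrix. This is the setting of Boyd's power method~\cite{Boyd}. For $k,j\in S$, let $W_{k,j}=\mu^2(k/j)$ if $j|k$ and $W_{k,j}=0$ otherwise, and define
\[
F(v)=\big(W^\top{\rm diag}(w)(Wv)^{[q-1]}\big)^{[m-1]}.
\]

\begin{algorithm}\label{alg}
Let $v\in\mathbb{R}^S$ be positive with $\|v\|_r=1$.
\begin{algorithmic}
\For{$t=1,2,\ldots$}
\State $b_j\leftarrow(F(v)_j/v_j)^{r-1}$ for $j\in S$
\State output the interval $[(\max_jb_j)^{1-d},(\min_jb_j)^{1-d}]$
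\State $v\leftarrow F(v)/\|F(v)\|_r$
\EndFor
\end{algorithmic}
\end{algorithm}

For $S=I_n$, one step takes $\mathcal{O}(n\ln n)$ arithmetic operations and real powers, with a constant independent of $d$. We include the usual Perron--Frobenius argument for completeness.

\begin{proposition}\label{convergence}
Every interval produced by Algorithm~\ref{alg} contains $\lmin(S)$, and the lengths of the intervals tend to zero.
\end{proposition}
\begin{proof}
We have $\sum_jb_jv_j^r=N_S(v)\leq\Lambda(S)$, so $\min_jb_j\leq\Lambda(S)$. If $u\geq0$ and $\|u\|_r\leq1$, then Jensen's inequality gives $(Wu)_k^q\leq(Wv)_k^{q-1}\sum_jW_{k,j}u_j^qv_j^{1-q}$. Therefore $N_S(u)\leq\sum_jb_ju_j^qv_j^{r-q}\leq\max_jb_j$, which proves the enclosure.

Let $v^*\geq0$ maximize $\sum_kw(k)|(Wv)_k|^q$ on the sphere $\|v\|_r=1$. By Lagrange's condition, $F(v^*)=\Lambda(S)^{m-1}v^*$. On nonnegative vectors, $F$ is order preserving and homogeneous of degree $(m-1)/(d-1)\leq1$. Moreover, $F(v)_j$ is strictly increasing in $v_i$ if $i=j$ or if one of $i/j$ and $j/i$ is a prime. These pairs connect $S$. Hence $v^*$ is positive, and $v\leq v'$, $v\neq v'$ implies $F^n(v)<F^n(v')$ in every coordinate. It follows that $\Delta(v)=\max_j(v_j/v_j^*)/\min_j(v_j/v_j^*)$ does not increase under $F$, and strictly decreases under $F^n$ unless $\Delta(v)=1$. The iterates thus stay in a compact set of positive vectors. Each limit point $u$ satisfies $\Delta(F^n(u))=\Delta(u)$, so $u=v^*$. Consequently $b_j\to\Lambda(S)$ for all $j$.
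\end{proof}

\section{GCD tensors on arbitrary sets}\label{main}
GCD matrices go back to Smith~\cite{Smith}. Balatoni~\cite{Bal} bounded the extremal eigenvalues of the Smith matrix, and later bounds of this kind appear in~\cite{AB,MH}. Beslin and Ligh~\cite{BL} proved positive definiteness on arbitrary sets. Hong and Loewy~\cite[Theorem~4.2]{HL} made this quantitative: for $d=2$ and $\#S=n$,
\begin{equation}\label{hongloewy}
\lmin(S)\geq c_n\min_{s\in S}J(s),
\end{equation}
where $c_n$ is the least eigenvalue of $EE^\top$ over all nonsingular lower triangular $n\times n$ $(0,1)$-matrices $E$. Ilmonen, Haukkanen, and Merikoski~\cite{IHM} extended this bound to meet matrices. The extremal matrix $E$ was identified by Alt{\i}n{\i}\c{s}{\i}k et al.~\cite{AKYD}, and Kaarnioja~\cite{Kaa} refined the estimates of $c_n$. These works show that $c_n\asymp\varphi^{-2n}$, where $\varphi$ is the golden ratio. For $d=2$ and $\alpha>1$, the smallest eigenvalue is known to be bounded away from zero~\cite{Alt,LS}. At the top of the spectrum of normalized GCD matrices, extremal problems over all $n$-element sets have been studied since G\'al~\cite{Gal}; see~\cite{ABS,BHS}. For higher orders, Ilmonen~\cite{Ilm} studied the definiteness and eigenvalues of meet tensors, and Choudhury and Panigrahy~\cite{CP} proved that the H-eigenvalues of GCD tensors on arbitrary sets are positive.

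Our main results are the following two theorems. Each holds for both $m=d$ and $m=2$.

\begin{theorem}\label{comparison}
Let $d\geq2$ be even and $\alpha>0$. There exist $C_1,C_2>0$, depending only on $d$ and $\alpha$, with the following properties.
\begin{itemize}
\item[\rm(i)] Every set $S$ of $n$ positive integers satisfies $\Lambda(S)\leq\Lambda(I_n)+C_1n^{1-\delta}$.
\item[\rm(ii)] For every sufficiently large $n$, there is a factor closed set $S$ of $n$ positive integers with $\Lambda(S)\geq\Lambda(I_n)+C_2n^{1-\delta}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{asymptotics}
Let $d\geq2$ and $\alpha>0$. For each prime $p$, define
\[
K_p=\Big(1-\frac1p\Big)\sup\Big\{z_0^q+h(p)\sum_{a\geq1}p^{-a}(z_{a-1}+z_a)^q\ \Big|\ z_a\geq0,\ \sum_{a\geq0}z_a^r=1\Big\}.
\]
The product $K=\prod_pK_p$ converges to a positive number, and as $n\to\infty$,
\[
\Lambda_n=
\begin{cases}
\big(K/(1-\delta)+o(1)\big)n^{1-\delta}&\text{if }\delta<1,\\
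K\ln n+\mathcal{O}(1)&\text{if }\delta=1,\\
\Lambda_\infty+\mathcal{O}(n^{1-\delta})&\text{if }\delta>1,
\end{cases}
\]
where $\Lambda_\infty$ is a positive constant.
\end{theorem}

Since $\lmin(S)=\Lambda(S)^{1-d}$, the two theorems combine to give the following.

\begin{corollary}\label{extremal}
Let $d$ be even and let $\lambda_n^*=\inf_{\#S=n}\lmin(S)$.
\begin{itemize}
\item[\rm(i)] If $\alpha<d-1$, then $\lambda_n^*\asymp n^{\alpha+1-d}$ and $\lmin(I_n)\sim((1-\delta)/K)^{d-1}n^{\alpha+1-d}$. Moreover, $\limsup_{n\to\infty}\lambda_n^*/\lmin(I_n)<1$.
\item[\rm(ii)] If $\alpha=d-1$, then both $\lambda_n^*$ and $\lmin(I_n)$ are $(K\ln n+\mathcal{O}(1))^{1-d}$.
\item[\rm(iii)] If $\alpha>d-1$, then both $\lambda_n^*$ and $\lmin(I_n)$ tend to $\Lambda_\infty^{1-d}>0$.
\end{itemize}
\end{corollary}

For ordinary GCD matrices, $K_p$ is the largest eigenvalue of the symmetric tridiagonal matrix with diagonal $1,\ p^{-1}+p^{-2},\ p^{-2}+p^{-3},\ldots$ and off-diagonal $p^{-1},p^{-2},\ldots$. A rough evaluation, which is not used below, gives $K\approx1.82$.

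\subsection{M\"obius inversion on a sparse set}\label{sparse}
By Lemma~\ref{duality}, we need a solution of $\one*\xi=v$ on $S$ whose weighted norm is small. There are two obvious solutions. The one supported on $S$ underlies~\eqref{hongloewy}, but its values can be large. The restriction of $\mu*v$ to the divisors of the elements of $S$ has moderate values, but the size of its support is not bounded in terms of $n$.

We proceed in stages instead. At each stage we invert only on the divisors of those elements of $S$ that lie below a threshold, and we pass the resulting error on to the larger elements. The thresholds grow doubly exponentially, so that few stages precede any given scale. Inversion on the lower closure of a part of a sparse support has been used on the Boolean cube, in a different problem, by De, Saks, and Tang~\cite{DST}, following Lovett and Zhang~\cite{LZ}.

The proof of Theorem~\ref{comparison} requires a moment estimate for divisor sums.

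\begin{lemma}\label{moments}
Let $B\geq2$ be an integer, $\theta>0$, and $X\geq1$. Then $\|\sigma_{-\theta}\|_{B,X}\ll_{B,\theta}1$ and $\|h\|_{B,X}\ll_B1$. Every arithmetic function $u$ satisfies
\[
\|\one*u\|_{B,X}^B\ll_B\sum_j|u(j)|^Bj^{-1/4}\leq\|u\|_B^B.
\]
\end{lemma}
\begin{proof}
Expanding the power and counting common multiples gives
\[
\|\sigma_{-\theta}\|_{B,X}^B\leq\sum_{j_1,\ldots,j_B}\frac{(j_1\cdots j_B)^{-\theta}}{{\rm lcm}(j_1,\ldots,j_B)}\leq\sum_k\frac{\tau(k)^B}{k^{1+\theta}}<\infty.
\]
The multiplicative function $\eta=\mu*h$ is supported on squarefree numbers, and $0\leq\eta(p)=h(p)-1\ll p^{-\alpha}$. Hence
\begin{equation}\label{eta}
h=\one*\eta,\qquad0\leq\eta(j)\ll j^{-\alpha/2}.
\end{equation}
In particular $h\ll\sigma_{-\alpha/2}$, which gives the second bound.

For the third, take $\theta=1/(2B-2)$. By H\"older's inequality,
\[
|(\one*u)(k)|^B\leq\sigma_{-\theta}(k)^{B-1}\sum_{j|k}|u(j)|^Bj^{1/2}.
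\]
Write $k=ij$, use $\sigma_{-\theta}(ij)\leq\tau(j)\sigma_{-\theta}(i)$, and sum over $i\leq X/j$ with the first bound. This gives $\|\one*u\|_{B,X}^B\ll_B\sum_j|u(j)|^B\tau(j)^{B-1}j^{-1/2}$. Finally, $\tau(j)^{B-1}\ll_Bj^{1/4}$.
\end{proof}

\begin{proposition}\label{inversion}
Let $d\geq2$, let $S$ be a set of at most $n$ positive integers, and let $v$ be a complex arithmetic function with $\|v\|_2\leq1$. There is a finitely supported function $\xi$ such that
\[
\one*\xi=v\text{ on }S,\qquad\xi=\mu*v\text{ on }I_n,\qquad\sum_{k>n}w(k)|\xi(k)|^q\leq C_1n^{1-\delta},
\]
where $C_1$ depends only on $d$ and $\alpha$.
\end{proposition}
\begin{proof}
\emph{Construction.} Put $M_0=1$, $M_t=2^{2^t}$ for $t\geq1$, and $X_t=nM_t$. Let $T_0=I_n$, and for $t\geq1$ let $T_t$ be the set of all divisors of the elements of $S\cap[1,X_t]$. Starting from $\rho_{-1}=v$, define for $t\geq0$
\[
\xi_t=(\mu*\rho_{t-1})\one_{T_t},\qquad\rho_t=(\rho_{t-1}-\one*\xi_t)\one_S.
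\]
The set $T_t$ is factor closed, so $\one*\xi_t=\rho_{t-1}$ on $T_t$. Since $T_t$ contains $S\cap[1,X_t]$, the function $\rho_t$ vanishes on $[1,X_t]$. Consequently, for $t\geq1$ the function $\xi_t$ is supported on
\[
U_t=T_t\cap(X_{t-1},X_t],
\]
and $\rho_t=\xi_t=0$ for all large $t$. The sum $\xi=\sum_{t\geq0}\xi_t$ equals $\mu*v$ on $I_n$, and $\one*\xi=v$ on $S$ by telescoping. The sets $U_t$ are disjoint, so it suffices to prove that
\begin{equation}\label{stage}
\sum_{k\in U_t}w(k)|\xi_t(k)|^q\ll n^{1-\delta}M_t^{-\delta/4},\qquad t\geq1.
\end{equation}

\emph{Size of the coefficients.} Let $V=\one*|v|$ and $V'=V\one_{(n,\infty)}$. On $S$ we have
\[
\rho_t=\one*\big((\mu*\rho_{t-1})(\one-\one_{T_t})\big).
\]
Therefore $|\rho_0|\leq\one*V'$, and $|\rho_t|\leq\one*\one*|\rho_{t-1}|$ for $t\geq1$. By induction, $|\xi_t|\leq\one*|\rho_{t-1}|\leq\tau_{2t}*V'$ for $t\geq1$. If $k\leq X_t$, $i|k$, and $V'(k/i)\neq0$, then $i<M_t$ and $V'(k/i)\leq V(k)$. Hence
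\begin{equation}\label{pointwise}
|\xi_t(k)|\leq V(k)g_t(k),\qquad\text{where}\quad g_t=\one*(\tau_{2t}\one_{[1,M_t]}).
\end{equation}

Fix an integer $B\geq\max\{6,48/\delta\}$ and put $\varepsilon=1/(2B)$. If $p\geq(2t)^{2B}$, then $\tau_{2t}(p^a)\leq(2t)^a\leq p^{a\varepsilon}$. For the remaining primes we use
\[
\tau_{2t}(p^a)p^{-a\varepsilon}\leq\sum_{j\geq0}\tau_{2t}(p^j)p^{-j\varepsilon}\leq(1-2^{-\varepsilon})^{-2t}.
\]
Since $\ln M_t=2^t\ln2$, it follows for $i\leq M_t$ that
\[
\tau_{2t}(i)\leq i^\varepsilon\exp\big(\mathcal{O}(t^{2B+1})\big)\ll M_t^{1/B}.
\]
Lemma~\ref{moments} and $\|v\|_B\leq\|v\|_2\leq1$ now give
\begin{equation}\label{three}
\|g_t\|_{B,X_t}\ll M_t^{2/B},\qquad\|V\|_{B,X_t}\ll1,\qquad\|h\|_{B,X_t}\ll1.
\end{equation}

\emph{Size of the support.} Each element of $U_t$ exceeds $n$, so it has the form $s/i$ with $s\in S$, $s\leq X_t$, $i|s$, and $i<M_t$. By H\"older's inequality and $\#S\leq n$,
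\begin{equation}\label{support}
\#U_t\leq\sum_{s\in S,\ s\leq X_t}g_t(s)\leq n^{1-1/B}X_t^{1/B}\|g_t\|_{B,X_t}\ll nM_t^{3/B}.
\end{equation}

\emph{Conclusion.} Put $\kappa=(1+2q)/B\leq5/B<1$. By~\eqref{pointwise}--\eqref{support} and H\"older's inequality,
\[
\sum_{k\in U_t}h(k)|\xi_t(k)|^q\leq(\#U_t)^{1-\kappa}X_t^\kappa\|h\|_{B,X_t}\|V\|_{B,X_t}^q\|g_t\|_{B,X_t}^q\ll nM_t^{(3+5+4)/B}.
\]
On $U_t$ we have $k>X_{t-1}\geq\frac12nM_t^{1/2}$, so $w(k)\ll n^{-\delta}M_t^{-\delta/2}h(k)$. As $12/B\leq\delta/4$, this proves~\eqref{stage}.
\end{proof}

\begin{proof}(Proof of Theorem~\ref{comparison})
(i) Given $x\in\mathbb{C}^S$, choose $v\in\mathbb{C}^S$ with $\|v\|_r=1$ and $\sum_sv_sx_s=\|x\|_m$. Since $r\leq2$, we have $\|v\|_2\leq1$. The function $\xi$ of Proposition~\ref{inversion} satisfies $\sum_{k\leq n}w(k)|\xi(k)|^q\leq N_{I_n}(|v|)\leq\Lambda_n$. Lemma~\ref{duality}(i) therefore yields
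\begin{equation}\label{key}
\|x\|_m\leq L_n^{1/q}\|x\|_A,\qquad\text{where}\quad L_n=\Lambda_n+C_1n^{1-\delta}.
\end{equation}
This holds for every $d\geq2$ and every $S$ with at most $n$ elements. For even $d$ it proves~(i).

(ii) We exchange some elements of $I_n$ for slightly larger integers that contribute more. For $u\geq0$ and $X\geq1$, Lemma~\ref{moments} and $2q\leq4$ give
\begin{equation}\label{meanbound}
\|G_u\|_{1,X}\leq\|h\|_{2,X}\|\one*u\|_{4,X}^q\ll\Big(\sum_ju_j^4j^{-1/4}\Big)^{q/4}\leq\|u\|_2^q.
\end{equation}
Let $v\geq0$ be supported on $I_n$ with $\|v\|_r=1$ and $N_{I_n}(v)=\Lambda_n$. Put $H_n=\sum_{k\leq n}k^{-\delta}$. Testing with the indicator of $\{1\}$ for the lower bound, and using partial summation on both sides, we find
\[
H_n\ll\sum_{k\leq n}\mu^2(k)k^{-\delta}\leq\Lambda_n\ll H_n\Big(\sum_jv_j^4j^{-1/4}\Big)^{q/4}.
\]
As $\sum_jv_j^2\leq1$, some index $j_0$ has $v_{j_0}^2j_0^{-1/4}\gg1$. Thus $j_0\ll1$ and $v_{j_0}\gg1$. For squarefree $i$ we have $G_v(j_0i)\geq v_{j_0}^q$. Hence there is $\varepsilon_0>0$, depending only on $d$ and $\alpha$, such that for large $n$ at least $\varepsilon_0n$ integers $k\in(n,3n/2]$ satisfy $G_v(k)\geq\varepsilon_0$.

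Let $R$ be a large integer and let $\nu(k)$ be the exponent of $2$ in $k$. The $R$ sets $\{j\mid\nu(j)\in\{a-1,a\}\}$ with $a=2R+2,2R+4,\ldots,4R$ are disjoint. Choose $a$ so that the sum of $v_j^2$ over the corresponding set is at most $1/R$. Set $u_j=v_{2^{a-1}j}+v_{2^aj}$ for odd $j$ and $u_j=0$ for even $j$. Then $\|u\|_2^2\leq2/R$, and $G_v(2^ai)=h(2)G_u(i)$ for odd $i$. The set
\[
D=\{k\in(3n/4,n]\mid\nu(k)=a\}
\]
has $2^{-a-3}n+\mathcal{O}(1)$ elements. If $n$ is large in terms of $R$, then~\eqref{meanbound} with $X=2^{-a}n$ gives $\sum_{k\in D}G_v(k)\ll R^{-1/2}\#D$, with a constant independent of $R$.

For large $R$ we have $\#D\leq\varepsilon_0n$. Form $S$ from $I_n$ by removing $D$ and adding $\#D$ integers $k\in(n,3n/2]$ with $G_v(k)\geq\varepsilon_0$. Every proper divisor of an element of $S$ is at most $3n/4$, so $S$ is factor closed. By Lemma~\ref{duality}(ii),
\[
\Lambda(S)\geq N_S(v)\geq\Lambda_n+n^{-\delta}\#D\,\big((2/3)^\delta\varepsilon_0-\mathcal{O}(R^{-1/2})\big).
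\]
Fix $R$ so large that the last factor is at least $(2/3)^\delta\varepsilon_0/2$. Since $\#D\gg2^{-4R}n$, assertion (ii) follows.
\end{proof}

\emph{Remark.} Part (i) also holds for the tensors with entries $f(\gcd(s_1,\ldots,s_d))$ whenever $f*\mu\geq cJ$ for a constant $c>0$, with $C_1$ replaced by $c^{-1/(d-1)}C_1$. Indeed, Lemma~\ref{duality} remains valid with $f*\mu$ in place of $J$, and the new weights are at most $c^{-1/(d-1)}w$. This covers, for instance, the sum-of-divisors function.

\emph{Remark.} The factor $\min J(s)$ in~\eqref{hongloewy} can be retained at a polynomial cost. Fix $s\in S$ and apply~\eqref{key} to the vector $(x_{sj})_j$ on the set $\{j\mid sj\in S\}$. Since $J(sk)\geq J(s)J(k)$, we get $|x_s|\leq L_n^{1/q}J(s)^{-1/d}\|x\|_A$. For $d=2$, summing the squares shows that~\eqref{hongloewy} holds with $1/(nL_n)$ in place of $c_n$.

\subsection{Asymptotics for the Smith tensor}\label{smith}
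Hilberdink~\cite{Hil} and Hilberdink and Pushnitski~\cite{HP} showed that the rescaled Gram matrices of certain truncated multiplicative Toeplitz matrices converge to a tensor product over the primes. Theorem~\ref{asymptotics} rests on the same principle. Our functional is not quadratic when $d>2$, so we replace operator convergence by a uniform mean value estimate.

An integer is $Y$-smooth if none of its prime factors exceeds $Y$. Define
\[
\Phi_Y(v)=\prod_{p\leq Y}\Big(1-\frac1p\Big)\sum_{k\ Y\text{-smooth}}\frac{G_v(k)}{k},\qquad\gamma=\min\{\alpha/4,1/16\}.
\]

\begin{lemma}\label{mean}
For $v\geq0$ with $\|v\|_2\leq1$, the limit $\Phi(v)=\lim_{Y\to\infty}\Phi_Y(v)$ exists. Uniformly in such $v$, in $Y\geq8$, and in $X\geq1$,
\[
\Phi_Y(v)=\Phi(v)+\mathcal{O}(Y^{-\gamma}),\qquad\frac1X\sum_{k\leq X}G_v(k)=\Phi(v)+\mathcal{O}\big(e^{-\gamma\sqrt{\ln X}}\big).
\]
\end{lemma}
\begin{proof}
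Write $G=G_v$. Let $k_Y$ be the largest $Y$-smooth divisor of $k$, and put $\widetilde G(k)=G(k_Y)$. Let $V=\one*v$ and $V_Y=\one*(v\one_{(Y,\infty)})$, and let $\chi$ be the indicator of the integers divisible by $p^2$ for some $p>Y$.

A divisor of $k$ that does not divide $k_Y$ exceeds $Y$. If $\chi(k)=0$ and $j|k_Y$, then $\mu^2(k/j)=\mu^2(k_Y/j)$. Thus the values of $\mu^2*v$ at $k$ and $k_Y$, which both lie in $[0,V(k)]$, differ by at most $V_Y(k)+\chi(k)V(k)$. Similarly,~\eqref{eta} gives $0\leq h(k)-h(k_Y)\ll Y^{-\alpha/4}\sigma_{-\alpha/4}(k)$. Since $1<q\leq2$, we obtain
\[
|G-\widetilde G|\ll Y^{-\alpha/4}\sigma_{-\alpha/4}\cdot(1+V)^2+h\cdot(1+V)(V_Y+\chi V).
\]
Lemma~\ref{moments} gives $\|V\|_{4,X}\ll1$ and $\|V_Y\|_{4,X}\ll Y^{-1/16}$, and $\|\chi\|_{4,X}^4\leq\sum_{p>Y}p^{-2}\ll1/Y$. By H\"older's inequality, $\|G-\widetilde G\|_{1,X}\ll Y^{-\gamma}$.

Next, $\widetilde G=\one*g$, where $g$ is the restriction of $\mu*G$ to the $Y$-smooth numbers. From $v\leq1$ and $h\ll\tau$ we get $G\ll\tau^3$ and $|g|\ll\tau^4$. In particular, $\sum_jg(j)/j=\Phi_Y(v)$ with absolute convergence. Put $\beta=1-1/\ln Y\in[1/2,1)$. We have $\sum_{k\leq X}\widetilde G(k)=\sum_jg(j)\lfloor X/j\rfloor$ and $0\leq z-\lfloor z\rfloor\leq z^\beta$ for $z>0$. Therefore
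\[
\Big|\frac1X\sum_{k\leq X}\widetilde G(k)-\Phi_Y(v)\Big|\ll X^{\beta-1}\prod_{p\leq Y}\sum_{a\geq0}\frac{(a+1)^4}{p^{a\beta}}\ll X^{-1/\ln Y}(\ln Y)^{\mathcal{O}(1)},
\]
because $p^{-\beta}\leq\min\{2^{-1/2},e/p\}$ for $p\leq Y$. Altogether,
\[
\frac1X\sum_{k\leq X}G(k)=\Phi_Y(v)+\mathcal{O}\big(Y^{-\gamma}+X^{-1/\ln Y}(\ln Y)^{\mathcal{O}(1)}\big).
\]
Letting $X\to\infty$ shows that $|\Phi_Y(v)-\Phi_{Y'}(v)|\ll Y^{-\gamma}$ for $Y'\geq Y$. This proves the existence of $\Phi(v)$ and the first estimate. For large $X$, the choice $Y=e^{\sqrt{\ln X}}$ proves the second estimate. For bounded $X$ it follows from~\eqref{meanbound}.
\end{proof}

\begin{proof}(Proof of Theorem~\ref{asymptotics})
All suprema over $v$ are taken subject to $v\geq0$ and $\|v\|_r\leq1$, which implies $\|v\|_2\leq1$. Define nonnegative matrices $W_p$ by
\[
(W_pz)_a=\big((1-1/p)p^{-a}h(p^a)\big)^{1/q}(z_{a-1}+z_a),\qquad a\geq0,\quad z_{-1}=0.
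\]
Then $K_p=\|W_p\|^q<\infty$, where the norm is that of an operator from $\ell^r$ to $\ell^q$. If we identify a $Y$-smooth number with its vector of exponents and restrict $v$ to these numbers, then $\Phi_Y(v)=\|(\bigotimes_{p\leq Y}W_p)v\|_q^q$.

This norm is multiplicative for tensor products of nonnegative matrices (cf.~\cite{Ben}). Indeed, for such matrices $P,P'$ and an array $z=(z_{a,b})$, Minkowski's inequality gives
\[
\|(P\otimes P')z\|_q\leq\big\|P'\big(\|Pz_{\cdot,b}\|_q\big)_b\big\|_q\leq\|P'\|\,\|P\|\,\|z\|_r,
\]
and product arrays give the reverse inequality for the norms. Hence $\sup_v\Phi_Y(v)=\prod_{p\leq Y}K_p$. By the uniform convergence in Lemma~\ref{mean}, the product converges to $K=\sup_v\Phi(v)<\infty$. Taking $z=(1,0,0,\ldots)$ shows that $K_p\geq1-p^{-2}$, so $K>0$.

By Lemma~\ref{mean} and partial summation, uniformly in $v$,
\[
N_{I_n}(v)=\Phi(v)\sum_{k\leq n}k^{-\delta}+\mathcal{O}\Big(n^{1-\delta}e^{-\gamma\sqrt{\ln n}}+\int_1^nX^{-\delta}e^{-\gamma\sqrt{\ln X}}\,{\rm d}X\Big).
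\]
The error is $o(n^{1-\delta})$ if $\delta<1$ and $\mathcal{O}(1)$ if $\delta=1$. Taking the supremum over $v$ settles these cases. If $\delta>1$, then~\eqref{meanbound} gives $\sum_{k>n}k^{-\delta}G_v(k)\ll n^{1-\delta}$. Hence $0\leq\Lambda_{n'}-\Lambda_n\ll n^{1-\delta}$ for all $n'\geq n$, and the claim follows since $\Lambda_1=1$.
\end{proof}

\subsection{Bounds for other eigenvalues}\label{others}
For matrices, the comparison with $I_n$ holds for all eigenvalues simultaneously.

\begin{theorem}\label{alleigenvalues}
Let $d=2$, let $S$ be any set of $n$ positive integers, and let $\lambda_1(S)\leq\cdots\leq\lambda_n(S)$ be the eigenvalues of $A_S$. Then
\[
\frac1{\lambda_i(S)}\leq\frac1{\lambda_i(I_n)}+C_1n^{1-\alpha},\qquad i\in\{1,\ldots,n\}.
\]
\end{theorem}
\begin{proof}
Let $P\colon\mathbb{R}^S\to\mathbb{R}^{I_n}$ extend a vector by zero and then restrict it to $I_n$. By~\eqref{decomp} and M\"obius inversion, $\sum_{k\leq n}w(k)(\mu*v)(k)^2=(Pv)^\top A_{I_n}^{-1}Pv$. Also $v^\top A_S^{-1}v=\max_{x\neq0}(v^\top x)^2/\|x\|_A^2$. Lemma~\ref{duality}(i) and Proposition~\ref{inversion} thus give
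\[
v^\top A_S^{-1}v\leq v^\top P^\top A_{I_n}^{-1}Pv+C_1n^{1-\alpha}\|v\|_2^2,\qquad v\in\mathbb{R}^S.
\]
Since $P$ is a contraction, the $i$th largest eigenvalue of $P^\top A_{I_n}^{-1}P$ is at most that of $A_{I_n}^{-1}$. The min-max principle completes the proof.
\end{proof}

The inclusion region used in~\cite{HIK} bounds the complex spectrum from outside. On gcd closed sets we can add an excluded disk around the origin, for orders of either parity.

\begin{theorem}\label{disk}
Let $d\geq2$ and let $S$ be a gcd closed set of $n$ positive integers. Every complex eigenvalue $\lambda$ of $A_S$ satisfies $|\lambda|\geq L_n^{1-d}$, where $L_n$ is defined by~\eqref{key} with $m=d$. In particular, $|\lambda|\gg n^{2-d}$ if $\alpha=1$ and $d\geq3$.
\end{theorem}
\begin{proof}
Let $Ax^{d-1}=\lambda x^{[d-1]}$ with $x\neq0$, and write $y_k=y_k(x)$. If $k$ has multiples in $S$, then their GCD $k'$ lies in $S$, and the linear forms $y_k(\cdot)$ and $y_{k'}(\cdot)$ coincide. The forms $y_s(\cdot)$ with $s\in S$ are linearly independent. Hence there is $z\in\mathbb{C}^S$ such that $|y_k(z)|=|y_k|$ and $y_k(z)y_k^{d-1}=|y_k|^d$ for every $k$. Then $\|z\|_A=\|x\|_A$, and~\eqref{decomp} and~\eqref{key} yield
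\[
\|x\|_A^d=\sum_{s\in S}z_s(Ax^{d-1})_s\leq|\lambda|\,\|z\|_d\|x\|_d^{d-1}\leq|\lambda|L_n^{d-1}\|x\|_A^d.
\]
The last assertion follows from Theorem~\ref{asymptotics}.
\end{proof}

\section{Comparison with numerical experiments}\label{numex}
In this section $\alpha=1$ and $S=I_n$, as in the experiments of~\cite{HIK}.

\subsection{Increasing dimension}
The computed minimal H- and Z-eigenvalues were found to behave similarly as $n$ grows. By Corollary~\ref{extremal}, for fixed even $d\geq4$ both satisfy
\[
\lmin(I_n)\sim\Big(\frac{d-2}{(d-1)K}\Big)^{d-1}n^{2-d},
\]
and they differ only through the exponent $r$ in the definition of $K$. The computations used the adaptive shifted power method of Kolda and Mayo~\cite{KM} with $1\,000$ random initial guesses. By Proposition~\ref{convergence}, a single positive initial vector suffices for Algorithm~\ref{alg}.

\subsection{Increasing order}
The experiments also showed exponential decay in $d$, with overlapping H-eigenvalues for $n=3$ and $n=4$. Let $Q(X)$ be the number of squarefree integers not exceeding $X$. The next statement gives the rates of decay, and the rates for $n=3$ and $n=4$ agree because $Q(3)=Q(4)$.

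\begin{proposition}
Let $n$ be fixed and let $d\to\infty$ through even values. Then $\lmin(I_n)^{1/d}$ tends to $1/Q(n)$ for H-eigenvalues and to $(\sum_{j\leq n}Q(n/j)^2)^{-1/2}$ for Z-eigenvalues.
\end{proposition}
\begin{proof}
The ratios $\|x\|_A/\|y\|_\infty$ and $\|x\|_d/\|x\|_\infty$ tend to $1$ uniformly in $x\neq0$. By M\"obius inversion, $x_j=\sum_{i\leq n/j}\mu(i)y_{ij}$. Thus $|x_j|\leq Q(n/j)\|y\|_\infty$, with equality for all $j$ when $y=\ell$ on $I_n$. The claim follows from~\eqref{rayleigh}.
\end{proof}

The observation that H-eigenvalues of odd order stay away from the origin also has a short explanation. Let $d$ be odd, and let $s$ be the largest index in the support of a real eigenvector $x$. Then $y_s=x_s$, and all terms in the second sum in~\eqref{decomp} are nonnegative. Hence $\lambda x_s^{d-1}\geq J(s)x_s^{d-1}$ and $\lambda\geq1$.

\section{Conclusions and future prospects}
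For each fixed even order and each fixed positive power, we have found the order of magnitude of the least possible minimal eigenvalue of an $n$-dimensional power GCD tensor. When $\alpha\geq d-1$, which includes ordinary GCD matrices, we have found its asymptotic value. In all these cases, no choice of $n$ integers lowers the minimal eigenvalue by more than a constant factor compared with $\{1,\ldots,n\}$.

Several questions remain. For $\alpha<d-1$, we have not shown that $n^{d-1-\alpha}\lambda_n^*$ converges, and Theorem~\ref{comparison}(ii) shows that a limit would differ from the constant for $I_n$. Our estimates are not uniform in $d$, so the regime in which order and dimension grow together is open. Finally, the present argument does not address the generalized eigenvalues of GCD tensors with respect to LCM tensors, or the clustering of odd order H-eigenvalues near integers reported in~\cite{HIK}.

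\begin{thebibliography}{99}
\bibitem{ABS} {\sc C.~Aistleitner, I.~Berkes, and K.~Seip}, {\em GCD sums from Poisson integrals and systems of dilated functions}, J. Eur. Math. Soc., 17 (2015), pp.~1517--1546.
\bibitem{Alt} {\sc E.~Alt{\i}n{\i}\c{s}{\i}k}, {\em On inverses of GCD matrices associated with multiplicative functions and a proof of the Hong--Loewy conjecture}, Linear Algebra Appl., 430 (2009), pp.~1313--1327.
\bibitem{AB} {\sc E.~Alt{\i}n{\i}\c{s}{\i}k and \c{S}.~B\"uy\"ukk\"ose}, {\em On bounds for the smallest and the largest eigenvalues of GCD and LCM matrices}, Math. Inequal. Appl., 19 (2016), pp.~117--125.
\bibitem{AKYD} {\sc E.~Alt{\i}n{\i}\c{s}{\i}k, A.~Keskin, M.~Y{\i}ld{\i}z, and M.~Demirb\"uken}, {\em On a conjecture of Ilmonen, Haukkanen and Merikoski concerning the smallest eigenvalues of certain GCD related matrices}, Linear Algebra Appl., 493 (2016), pp.~1--13.
\bibitem{Bal} {\sc F.~Balatoni}, {\em On the eigenvalues of the matrix of the Smith determinant}, Mat. Lapok, 20 (1969), pp.~397--403.
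\bibitem{Ben} {\sc G.~Bennett}, {\em Schur multipliers}, Duke Math. J., 44 (1977), pp.~603--639.
\bibitem{BL} {\sc S.~Beslin and S.~Ligh}, {\em Greatest common divisor matrices}, Linear Algebra Appl., 118 (1989), pp.~69--76.
\bibitem{BHS} {\sc A.~Bondarenko, T.~Hilberdink, and K.~Seip}, {\em G\'al-type GCD sums beyond the critical line}, J. Number Theory, 166 (2016), pp.~93--104.
\bibitem{Boyd} {\sc D.~W.~Boyd}, {\em The power method for $\ell^p$ norms}, Linear Algebra Appl., 9 (1974), pp.~95--101.
\bibitem{CP} {\sc P.~N.~Choudhury and K.~Panigrahy}, {\em Positivity of GCD tensors and their determinants}, arXiv:2506.24053, 2025.
\bibitem{DST} {\sc A.~De, M.~Saks, and S.~Tang}, {\em Noisy population recovery in polynomial time}, in Proc. 57th IEEE Symposium on Foundations of Computer Science, 2016.
\bibitem{Gal} {\sc I.~S.~G\'al}, {\em A theorem concerning Diophantine approximations}, Nieuw Arch. Wiskunde, 23 (1949), pp.~13--38.
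\bibitem{HIK} {\sc H.~Hakula, P.~Ilmonen, and V.~Kaarnioja}, {\em Computation of extremal eigenvalues of high-dimensional lattice-theoretic tensors via tensor-train decompositions}, arXiv:1705.05163, 2017.
\bibitem{Hil} {\sc T.~Hilberdink}, {\em Singular values of multiplicative Toeplitz matrices}, Linear Multilinear Algebra, 65 (2017), pp.~813--829.
\bibitem{HP} {\sc T.~Hilberdink and A.~Pushnitski}, {\em Spectral asymptotics for a family of LCM matrices}, arXiv:2110.14323, 2021.
\bibitem{HiLi} {\sc C.~J.~Hillar and L.-H.~Lim}, {\em Most tensor problems are NP-hard}, J. ACM, 60 (2013), article~45.
\bibitem{HL} {\sc S.~Hong and R.~Loewy}, {\em Asymptotic behavior of eigenvalues of greatest common divisor matrices}, Glasgow Math. J., 46 (2004), pp.~551--569.
\bibitem{Ilm} {\sc P.~Ilmonen}, {\em On meet hypermatrices and their eigenvalues}, Linear Multilinear Algebra, 64 (2016), pp.~842--855.
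\bibitem{IHM} {\sc P.~Ilmonen, P.~Haukkanen, and J.~K.~Merikoski}, {\em On eigenvalues of meet and join matrices associated with incidence functions}, Linear Algebra Appl., 429 (2008), pp.~859--874.
\bibitem{Kaa} {\sc V.~Kaarnioja}, {\em Bounds on the spectrum of nonsingular triangular $(0,1)$-matrices}, arXiv:2002.03337, 2020.
\bibitem{KM} {\sc T.~G.~Kolda and J.~R.~Mayo}, {\em An adaptive shifted power method for computing generalized tensor eigenpairs}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~1563--1581.
\bibitem{Lim} {\sc L.-H.~Lim}, {\em Singular values and eigenvalues of tensors: a variational approach}, in Proc. IEEE CAMSAP, 2005, pp.~129--132.
\bibitem{LS} {\sc P.~Lindqvist and K.~Seip}, {\em Note on some greatest common divisor matrices}, Acta Arith., 84 (1998), pp.~149--154.
\bibitem{LZ} {\sc S.~Lovett and J.~Zhang}, {\em Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions}, in Proc. 47th ACM Symposium on Theory of Computing, 2015.
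\bibitem{MH} {\sc M.~Mattila and P.~Haukkanen}, {\em On the eigenvalues of certain number-theoretic matrices}, East-West J. Math., 14 (2012), pp.~121--130.
\bibitem{Qi} {\sc L.~Qi}, {\em Eigenvalues of a real supersymmetric tensor}, J. Symbolic Comput., 40 (2005), pp.~1302--1324.
\bibitem{Smith} {\sc H.~J.~S.~Smith}, {\em On the value of a certain arithmetical determinant}, Proc. London Math. Soc., 7 (1875/76), pp.~208--212.
\end{thebibliography}
\end{document}
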